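\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cN}{\mathcal N}
\newcommand{\cA}{\mathcal A}
\newcommand{\E}{\mathbb E}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\one}{\mathbf 1}
\newcommand{\tn}{\tilde n}

\begin{document}

\title{On the lower band-edge of the\\
Sherrington-Kirkpatrick model at zero temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We count the configurations of the Gaussian Sherrington-Kirkpatrick model
in zero field that are stable against single spin flips and lie within
$\varepsilon N$ of the ground state energy. We prove that, with high
probability, their number is between $\exp(c\varepsilon^{2/3}N)$ and
$\exp(C\varepsilon^{2/3}N)$ whenever $C(\log N/N)^{3/2}\le\varepsilon\le1$.
The quenched lower band-edge is therefore the ground state energy, and it is
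reached with infinite slope. We also prove that at every finite non-negative
value of the parameter conjugate to the energy, the typical stable
configuration has no pseudogap in its local fields. Exponentially many stable
configurations with a pseudogap nevertheless exist arbitrarily close to the
edge.
\end{abstract}

\noindent
The complexity of a spin glass, the logarithm of the number of its metastable
states, is hardest to compute at the bottom of the spectrum. There the mean
number of states \cite{TE,BM} is dominated by rare samples, and the logarithm
itself has to be averaged \cite{BMY}. This is also the place where the count
should join the equilibrium theory. One would like to know whether it does,
and in what manner.

Parisi and Potters \cite{PP} derived the quenched Bray-Moore formula from
Monasson's $m$ coupled replicas \cite{MO} by means of a two-group ansatz. The
solution with unbroken two-group symmetry gave them a lower band-edge equal
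to the static free energy. They found indications that the symmetry breaks as
soon as one leaves the edge, and they asked what distinguishes the two kinds
of states. De Chirico and Leuzzi \cite{CL1,CL2} have now solved the two-group
equations of the Sherrington-Kirkpatrick ({\sc sk}) model with full replica
symmetry breaking. From scaling arguments they predict that the
zero-temperature complexity vanishes as the power $2/3$ of the excess energy.
They also predict that the dominant excited states have a positive density of
vanishing local fields, proportional to the symmetry-breaking amplitude.
These computations are not rigorous. The rigorous counts of Refs.\
\cite{ADLO,MW,BO} concern mean numbers of states, and the second moment
results of Refs.\ \cite{DGZ,MSS} do not describe the edge. Exponentially many
nearly orthogonal configurations are known to lie close to the ground state
energy \cite{CHL}, but they need not be stable, and they could all descend to
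a few minima.

Here we prove that the exponent is $2/3$ and that the dominant excited states
have no pseudogap, for the Gaussian {\sc sk} model at zero temperature and in
zero field. The exponent holds far below the extensive scale, down to excess
energies of order $N^{-1/2}(\log N)^{3/2}$. Our main result is the lower bound
on the number of exactly stable states. The upper bound and the linear
pseudogap of the ground state are auxiliary estimates. They express behavior
expected since Refs.\ \cite{TAP,PALMER}, and we prove them to keep the letter
self-contained. Neither replicas nor the Parisi formula are used. We do not
obtain the prefactor of the $2/3$ law, and we do not count {\sc tap} solutions
at positive temperature. The link between local fields and two-group order
parameters remains the heuristic one of Ref.\ \cite{CL2}.

Let $J$ be a symmetric $N\times N$ matrix with zero diagonal whose entries
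$J_{ij}$, $i<j$, are independent centered Gaussians of variance $1/N$. For
$\sigma\in\{\pm1\}^N$ the energy, the excess energy and the local fields are
\begin{equation}
H(\sigma)=-\sum_{i<j}J_{ij}\sigma_i\sigma_j,\qquad
\Delta(\sigma)=H(\sigma)-\min H,\qquad
h_i(\sigma)=\sigma_i\sum_jJ_{ij}\sigma_j .
\end{equation}
A configuration is \emph{$k$-stable} if no flip of at most $k$ spins lowers
its energy. It is \emph{metastable} if it is $1$-stable, that is, if all
$h_i\ge0$. Let $\Omega(E)$ be the number of configurations with $\Delta\le E$,
and let $\cN_k(E)$ be the number of $k$-stable ones among them. The letters
$c$ and $C$ denote positive absolute constants that may change from line to
line, and $N$ is larger than an absolute constant.

\begin{theorem}\label{T1}
Let $k\ge1$ and $x=(NE^2)^{1/3}$, and suppose that $Ck^2\log N\le x\le N$.
With probability at least $1-\exp(-cx/k^2)$,
\begin{equation}
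c\,x\le\log\cN_k(E)\le\log\Omega(E)\le C\,x .
\end{equation}
\end{theorem}

Since $1\le\cN_k\le2^N$, it follows for fixed $k$ and $0<\varepsilon\le1$ that
\begin{equation}
c\,\varepsilon^{2/3}\le
\liminf_{N\to\infty}\frac{\E\log\cN_k(\varepsilon N)}N\le
\limsup_{N\to\infty}\frac{\E\log\cN_k(\varepsilon N)}N\le
C\varepsilon^{2/3}.
\end{equation}
Thus the lower band-edge is the ground state energy. Taking $E=1$ instead, we
find $\exp\Theta(N^{1/3})$ metastable states within one unit of energy of the
ground state.

At zero temperature the $m$ coupled replicas correspond to weighting each
metastable state by $e^{-uH}$, where $u$ is the limit of $\beta m$. Let $P_u$
be the resulting probability on metastable states. For
$1\le u\le c\sqrt{N/\log N}$ we have, with probability tending to one,
\begin{equation}
cN/u^2\le\log\sum_{\sigma\ \mathrm{metastable}}e^{-u\Delta(\sigma)}\le CN/u^2 .
\end{equation}
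The lower bound is Theorem \ref{T1} with $E$ a small multiple of $N/u^3$, and
the upper bound is contained in Lemma \ref{L3} below. No fixed finite $u$
therefore reaches the edge. To describe the states selected by $P_u$, let
$n(r)$ be the number of sites of a configuration with $h_i\le r$.

\begin{theorem}\label{T2}
{\rm(a)} Let $0\le u\le c\sqrt{N/\log N}$ and
$C(1+u)N^{-1}\log N\le b\le c/(1+u)$. Then
\begin{equation}
\E\,P_u\left\{n(b)\le\frac{cNb}{1+u}\right\}\le
\exp\left(-\frac{cNb}{1+u}\right).
\end{equation}
{\rm(b)} Let $C\log N\le x=(NE^2)^{1/3}\le N$. With probability at least
$1-1/N$ there are at least $e^{cx}$ metastable states with $\Delta\le E$ that
satisfy $n(r)\le CNr^2$ for all $r\ge C\sqrt{\log N/N}$.
\end{theorem}

With the dictionary of Ref.\ \cite{CL2}, part (a) says that the dominant
states break the two-group symmetry at every finite $u$. Part (b) says that
states which keep the pseudogap of the ground state also have a complexity of
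order $\varepsilon^{2/3}$.

The lower bound rests on the following idea. The density of local fields of
the ground state vanishes at zero, so there is room to push the small fields
downwards. This is a change of the couplings that costs little energy and
expands their Gaussian measure by an exponential factor. Since the total
measure is one, exponentially many pairs (sample, ground state) must be sent
to the same sample. We arrange the map so that the ground state of each of
these samples is exactly stable in all the others. The argument is a
continuous relative of the switching method for random graphs \cite{MCW}. The
preparatory lemmas are guided by the marginal stability heuristics of Refs.\
\cite{PALMER,MUWY}.

We use three standard tools. The first is Gaussian concentration for Lipschitz
functions. The second is a pair of bounds on operator norms \cite{DS}:
$\Pr(\|J\|>3)\le e^{-cN}$, and any fixed $s\times s$ principal block $A$ of
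$J$ satisfies
\begin{equation}\label{norm}
\Pr(\|A\|>t)\le e^{-cNt^2}\le\tfrac12\qquad\text{for }t\ge C_1\sqrt{s/N},
\end{equation}
where $C_1\ge1$ is a constant. The third is Finner's inequality \cite{FI}: if
events $F_\alpha$ depend on independent variables, and each variable enters at
most $\ell$ of them, then
$\Pr(\bigcap F_\alpha)\le\prod\Pr(F_\alpha)^{1/\ell}$.

The gauge transformation $J^\sigma_{ij}=\sigma_i\sigma_jJ_{ij}$ preserves the
law $\gamma$ of $J$ and turns $\sigma$ into the all-plus configuration. We
therefore regard $\Delta$, $h_i$ and $n(r)$ as functions of a matrix,
evaluated at the all-plus configuration. For a set $X$ of matrices,
$\mu(X)=2^N\gamma(X)$ is the mean number of $\sigma$ with $J^\sigma\in X$.
Write $v(D)=\sum_{i\in D}v_i$ for a vector $v$. Flipping the set $D$ costs the
energy $2\cut(D)$, where
\begin{equation}\label{cut}
\cut(D)=\sum_{i\in D,\,j\notin D}J_{ij}=h(D)-\one_D^TJ\one_D .
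\end{equation}
Every cut is at least $-\Delta/2$. The set $\mathcal G$ of matrices whose cuts
are all non-negative has $\mu(\mathcal G)=2$, because there are almost surely
two ground states.

We move the local fields as follows. Let $B$ be a set of $M\ge N/2$ sites and
let $\psi\in\mathbb R^B$. Define
\begin{equation}
V_{ij}=\frac{\psi_i+\psi_j}{M-2}-\frac{\psi(B)}{(M-1)(M-2)}
\qquad(i\ne j\text{ in }B),
\end{equation}
and $V_{ij}=0$ otherwise. Adding $V$ to $J$ changes $h_i$ into $h_i+\psi_i$ on
$B$ and leaves the other fields unchanged. The triangle inequality gives
\begin{equation}\label{size}
\max_i\sum_j|V_{ij}|\le4\|\psi\|_\infty,\qquad
\sum_{i<j}|V_{ij}|\le2\|\psi\|_1 .
\end{equation}
If $M=N$ and $1\le d=|D|\le N/2$, then $\cut(D)$ increases by
\begin{equation}\label{dcut}
\alpha\,\psi(D)+\alpha'\psi(D^c),\qquad
\alpha=\frac{(N-d)(N-d-1)}{(N-1)(N-2)},\quad
\alpha'=\frac{d(d-1)}{(N-1)(N-2)} .
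\end{equation}
Here $\max(\frac14,1-2d/N)\le\alpha\le1$ and $0\le\alpha'\le d/N$.

\begin{lemma}\label{L1}
Let $T(h)=h+\psi(h)$ be continuous and piecewise $C^1$ on an interval, with
$T'>0$. On the matrices whose fields in $B$ lie in this interval, put
$\psi_i=\psi(h_i)$. The map $J\mapsto J+V$ is injective. Where $\|J\|\le3$, it
multiplies the measure $\gamma$ by a factor whose logarithm is at least
\begin{equation}\label{jac}
\sum_{i\in B}\log T'(h_i)-C\Big[\sum_{i\in B}\big(\psi_iT(h_i)\big)^+
+\|\psi\|_1+\|\psi\|_2\sqrt{N-M}\Big].
\end{equation}
\end{lemma}

\begin{proof}
Every matrix is uniquely the sum of a matrix of the form $V$ and a matrix
whose fields vanish on $B$. In these linear coordinates the map applies $T$ to
each $h_i$, $i\in B$, and does nothing else. This gives injectivity and the
Jacobian $\prod T'(h_i)$. The logarithm of the Gaussian density changes by
\[
-N\sum_{i<j}V_{ij}\big(J_{ij}+\tfrac12V_{ij}\big)
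=-\frac N{M-2}\sum_{i\in B}\psi_iy_i+\frac{N\,\psi(B)\,y(B)}{2(M-1)(M-2)},
\]
where $y_i=h_i+\frac12\psi_i-(J\one_{B^c})_i$. Now use
$\psi_i(h_i+\frac12\psi_i)\le\psi_iT(h_i)$,
$\|J\one_{B^c}\|_2\le3\sqrt{N-M}$ and $\psi(B)y(B)\ge-3M\|\psi\|_1$.
\end{proof}

We first show that a configuration of low energy has few soft spins, and that
these are weakly coupled. Let $J_D$ be the principal block of $J$ on $D$, and
let $\bar h_D$ be the mean of $h_i^+=\max(h_i,0)$ over $D$. Given a constant
$U\ge5$, call $J$ \emph{$a$-regular} if $\|J\|\le3$ and
\begin{align}
n(r)&\le UNr^2&&\text{for all }r\ge a,\label{R1}\\
\|J_D\|&\le\tfrac14\bar h_D+U\big(\sqrt{|D|/N}+a\big)
&&\text{for all }D\ne\emptyset.\label{R2}
\end{align}
For $a\ge1$ this just means $\|J\|\le3$. We also need the smoothed count
\begin{equation}\label{smooth}
\tn(r)=\sum_ie^{-h_i^+/r}=\int_0^\infty n(rt)\,e^{-t}\,dt .
\end{equation}
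For $R\ge a$, condition (\ref{R1}) implies
\begin{equation}\label{sums}
\tn(R)\le3UNR^2,\qquad\sum_i(R+h_i^+)^{-p}\le CN/R\quad(p=1,2,3).
\end{equation}
Indeed, $p=1$ is trivial, $p=3$ follows by integration by parts, and $p=2$
follows from these two by the Cauchy-Schwarz inequality.

Put $a_N=L\sqrt{\log N/N}$. We call an event \emph{likely at scale $a$} if it
fails with probability at most $e^{-cNa^2}$. The constant $L$ is chosen last,
so large that for $a\ge a_N$ these bounds absorb our union bounds, all of
which have at most $N^3$ terms. Let $\nu_\beta$ be the law of $J^\sigma$ when
$\sigma$ is drawn from the Gibbs measure at inverse temperature $\beta$. Then
$d\nu_\beta=w\,d\mu$ with $w=1/\sum_De^{-2\beta\cut(D)}$, and
$w=\frac12\one_{\mathcal G}$ for $\beta=\infty$. The weight $w$ is a
non-decreasing function of the cuts.

\begin{lemma}\label{L2}
If $U$ is a large enough constant, then for $0\le\beta\le\infty$ and
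$a_N\le a\le1$,
\[
\nu_\beta\{\Delta\le Na^3\text{ and $J$ is not $a$-regular}\}\le e^{-cNa^2}.
\]
\end{lemma}

\begin{proof}
We start with an inequality for blocks. Let $s\le N/2$ and
$t=\lambda\sqrt{s/N}\le C_1+6$ with $\lambda\ge C_1$. Let $\cA$ be a set of
$s\times s$ blocks of norm at most $t$, and let $g\ge1$. For $|S|=s$ let $Y_S$
be the event that $\|J\|\le3$, $\tn(t)\le3gNt^2$, $\bar h_S\le4t$ and
$J_S\in\cA$. We claim that
\begin{equation}\label{block}
\sum_{|S|=s}\nu_\beta(Y_S)\le\big(g\,e^{C\lambda}\big)^s\,\gamma_s(\cA),
\end{equation}
where $\gamma_s$ is the Gaussian law of a block.

Fix $S$, the block $J_S=A\in\cA$, and another block $A'$ of norm at most $t$.
For $i\in S$ put $\phi_i=2|((A'-A)\one)_i|+4t$, so that
$\|\phi\|_2\le8t\sqrt s$. Replace $A$ by $A'$, and add $\phi_i/(N-s)$ to every
coupling between $i\in S$ and $S^c$. No cut decreases. Indeed, by passing to
the complement we may assume that $D$ contains at most half of $S^c$. The
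replacement then lowers $\cut(D)$ by at most $\frac12\phi(D\cap S)$, and the
addition raises it by at least as much. No field decreases either. The new
matrix therefore has at least the same weight $w$, and it lies in the set
$Y_S'$ where $\tn(t)\le3gNt^2$ and $\bar h_S\le14t$.

For fixed $A$ and $A'$ the addition is a translation. Since
$\|J\one_{S^c}\|_2\le3\sqrt N$, it lowers the logarithm of the Gaussian
density of the couplings outside the block by at most
$6\sqrt N\|\phi\|_2+\|\phi\|_2^2\le C\lambda s$. Integrating over $A$ and $A'$
and using (\ref{norm}), we get
$\nu_\beta(Y_S)\le2e^{C\lambda s}\gamma_s(\cA)\nu_\beta(Y_S')$. A matrix with
$\tn(t)\le3gNt^2$ belongs to at most
$e^{14s}\tn(t)^s/s!\le(Cg\lambda^2)^s$ of the sets $Y_S'$. Summing over $S$
proves (\ref{block}).

Next we prove (\ref{R1}) with a constant $U_1$. Assume $\|J\|\le3$ and
$\Delta\le Na^3$. Let $r\ge a$ maximize $n(r)/(Nr^2)$, and suppose that the
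maximum exceeds $U_1$. Put $s=\lfloor n(r)/2\rfloor$,
$s_0=\lceil K_0Nr^2\rceil$ and $v=s/s_0$, where $K_0$ is a large constant. The
maximum is at most $g=6K_0v$, so $v$ is large if $U_1$ is large. Choose a set
$S$ of $s$ sites with $h_i\le r$. By (\ref{cut}), every $D\subset S$ with
$|D|\le s_0$ satisfies
\begin{equation}\label{flat}
\one_D^TJ\one_D\le rs_0+\tfrac12Na^3\le2s_0^{3/2}/\sqrt{K_0N}.
\end{equation}

For a Gaussian block of size $s_0$, the maximum of the left side over $D$ has
mean at least $cs_0^{3/2}/\sqrt N$. To see this, take for $D$ one half of the
sites, together with those sites of the other half whose total coupling to the
first half is positive. The maximum is a $Cs_0/\sqrt N$-Lipschitz function of
standard Gaussians. For large $K_0$, such a block thus satisfies (\ref{flat})
with probability at most $e^{-cs_0}$. Apply Finner's inequality to all the
$s_0$-subsets of $S$, with $\ell=\binom{s-2}{s_0-2}$. It shows that the
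$s\times s$ blocks satisfying (\ref{flat}) have measure at most
$e^{-cs^2/s_0}=e^{-cvs}$.

Let $\lambda=2^jC_1$, with $j\ge0$ the least integer such that
$\|J_S\|\le t=\lambda\sqrt{s/N}$. Then $t\ge r$, so $\bar h_S\le t$ and
$\tn(t)\le3gNt^2$. Combining the last estimate with (\ref{norm}), we see that
$J_S$ lies in a set $\cA$, depending only on $s,s_0,j$, of measure at most
$e^{(C-cv-c\lambda^2)s}$. By (\ref{block}), each triple $(s,s_0,j)$
contributes at most
\[
\big(Cv\,e^{C\lambda-c\lambda^2-cv}\big)^s\le e^{-s}\le e^{-Na^2},
\]
provided $U_1$ is large.

Finally, suppose that $\|J\|\le3$ and that (\ref{R1}) holds with $U_1$, but
that (\ref{R2}) fails for a set $S$ of size $s$. Then $s\le N/2$. Take a power
of two $t$ with $t/2<\|J_S\|\le t$. We have $\bar h_S\le4t$, $\lambda\ge U$
and $t\ge Ua$. By (\ref{norm}) and (\ref{block}), each pair $(s,t)$
contributes at most
$(U_1e^{C\lambda-c\lambda^2})^s\le e^{-cNt^2/2}\le e^{-Na^2}$, provided
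$U\ge U_1$ is large.
\end{proof}

Regularity gives a test for the map of Lemma \ref{L1} to land in $\mathcal G$.
Let $J$ be $a$-regular, let $M=N$, and suppose that for some $\delta>0$
\begin{equation}\label{test}
T(h_i)\ge\tfrac12h_i^++\delta\ \text{ for all }i,\qquad
\|\psi\|_1\le\delta N/8,\qquad Ua\le\delta/4 .
\end{equation}
Let $\rho=|D|/N\le\frac12$. By (\ref{cut}), (\ref{dcut}) and (\ref{R2}), the
new value of $\cut(D)$ is at least
$|D|(\frac14\bar h_D+\frac12\delta-U\sqrt\rho)$. It is therefore enough to
check the sets with
\begin{equation}\label{crit}
\sqrt\rho\ge\frac\delta{2U},\qquad\bar h_D\le4U\sqrt\rho .
\end{equation}

\begin{lemma}\label{L3}
For $a_N\le a\le1$ it is likely at scale $a$ that
\begin{equation}\label{upper}
\sum_\sigma e^{-\Delta(\sigma)/a}\le e^{CNa^2},
\end{equation}
and that $J^\sigma$ is $Ca$-regular for every $\sigma$ with
$\Delta(\sigma)\le Na^3$.
\end{lemma}

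\begin{proof}
We first show that, for all $a\ge a_N$,
\begin{equation}\label{mean}
\mu\{\Delta\le Na^3\text{ and $J$ is $a$-regular}\}\le e^{CNa^2}.
\end{equation}
Put $R=Ka$, with $K$ a large constant. We may assume that $R$ is small, since
otherwise the bound $2^N$ suffices. There are at most $UNa^2$ negative fields.
Applying (\ref{cut}) and (\ref{R2}) to their set shows that their absolute
values sum to at most $CNa^3$. Use Lemma \ref{L1} with $M=N$ and
\[
T(h)=h+\frac{R^3}{(2R+h)^2}\quad(h\ge0),\qquad
T(h)=\frac R8\big(1+e^{h/R}\big)\quad(h<0).
\]
By (\ref{sums}) and the bound on the negative fields, $\|\psi\|_1\le CNR^2$,
and (\ref{jac}) is at least $-CNR^2$. Conditions (\ref{test}) hold with
$\delta=R/10$. Moreover $\psi(h)\ge R^3/(2R+h^+)^2$ for all $h$. For a set
satisfying (\ref{crit}), Jensen's inequality gives
\[
\psi(D)\ge\frac{\rho NR^3}{(2R+\bar h_D)^2}\ge\frac{NR^3}{(44U)^2}.
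\]
By (\ref{dcut}) the cut increases by at least a quarter of this, which exceeds
$Na^3/2$ for large $K$. The image thus lies in $\mathcal G$, and (\ref{mean})
follows from $\mu(\mathcal G)=2$.

Now take $\beta=1/a$ and $a_j=2^ja$. Call $\sigma$ good if $J^\sigma$ is
$a_j$-regular for the least $j\ge0$ with $\Delta(\sigma)\le Na_j^3$. By Lemma
\ref{L2} and Markov's inequality, it is likely that the good configurations
carry at least half of the sum in (\ref{upper}). By (\ref{mean}), their
contribution has mean at most
\[
e^{CNa^2}+\sum_{j\ge1}\exp\big[(C4^j-8^{j-1})Na^2\big]\le e^{C'Na^2}.
\]
Markov's inequality gives (\ref{upper}). When (\ref{upper}) holds, every
configuration with $\Delta\le Na^3$ has Gibbs weight at least $e^{-CNa^2}$. By
Lemma \ref{L2}, those that are not $K'a$-regular have mean total weight at
most $e^{-cK'^2Na^2}$ if $K'a\le1$. For a large constant $K'$ it is therefore
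likely that there are none. If $K'a>1$, we only need $\|J\|\le3$.
\end{proof}

The upper bound of Theorem \ref{T1} follows from (\ref{upper}) with
$a=(E/N)^{1/3}$, for which $Na^2=x$. For the lower bound we must also know
that soft spins are present.

\begin{lemma}\label{L4}
There are constants $c_0,K>0$ such that, for $a_N\le a\le1$, the following is
likely at scale $a$. Every metastable state with $\Delta\le Na^3$ has
$n(r)\le UNr^2$ for $r\ge Ka$, and $\tn(r)\ge c_0Nr^2$ for $Ka\le r\le1$.
\end{lemma}

\begin{proof}
By Lemma \ref{L3}, after multiplying $a$ by a constant, it is enough to prove
the lower bound on $\tn$ for $a$-regular states. Put $\theta=10^{-3}$,
$\eta=\theta^2/(72U^2)$ and $\Lambda=4(1+4U)^2$. We choose in turn a large
constant $K_1$, a small constant $r_1$, the constant
$c_1=\min(e^{-3/r_1},\eta e^{-K_1/\theta})$, and a large constant $K$.

For $Ka\le r\le r_1$ and $z\ge c_1Nr^2/2$, let $X(r,z)$ be the set of
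$a$-regular metastable matrices with $\Delta\le Na^3$ and
\[
z\le\tn(r)\le2z,\qquad n(K_1r)\le\eta Nr^2,\qquad
n(\theta r)\le\theta z/100 .
\]
We claim that
\begin{equation}\label{rare}
\mu(X(r,z))\le2e^{-\theta z/100}.
\end{equation}
By (\ref{sums}) we may assume $z\le3UNr^2$. Put $R=K_1r/(8U)$, and use Lemma
\ref{L1} with $M=N$ and
\[
\psi(h)=\tfrac12(\theta r-h)^+-\frac{\theta r}8\,e^{-h/r}
+\frac{\Lambda\theta rz}{N(R+h)^2}\qquad(h\ge0).
\]
The first term opens a gap, the second expands the measure, and the third
protects the large cuts.

The derivative of the third term is at least $-\frac14$ when $K_1$ is large.
We use (\ref{sums}) and the inequality $\log(1+p-q)\ge p/2-2q$, valid for
$0\le p\le1$ and $0\le q\le\frac34$. They give
\[
\sum_i\log T'(h_i)\ge\frac{\theta z}{16}-n(\theta r)-\frac{C\theta z}{K_1}.
\]
By (\ref{sums}) again, the bracket in (\ref{jac}) is at most
$C\theta z(r+1/K_1)$. Hence the map expands the measure by at least
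$e^{\theta z/100}$.

Since $\|\psi\|_1\le C\theta Nr^2$, conditions (\ref{test}) hold with
$\delta=\theta r/3$. A set satisfying (\ref{crit}) has
$|D|\ge2\eta Nr^2\ge2n(K_1r)$. Thus $\bar h_D\ge K_1r/2$, and (\ref{crit})
gives $\sqrt\rho\ge R$. By (\ref{dcut}) and Jensen's inequality, the third
term of $\psi$ raises its cut by at least
\[
\frac{\Lambda\theta rz\,\rho}{4(R+\bar h_D)^2}\ge\theta rz .
\]
The second term lowers the cut by at most $\theta rz/4$, and the first does
not lower it. The original cut was at least $-Na^3/2$, which exceeds
$-\theta rz/2$ for large $K$. The image therefore lies in $\mathcal G$, which
proves (\ref{rare}).

Put $r_j=\theta^{j-1}r_1$. By (\ref{rare}), it is likely that no $J^\sigma$
belongs to any $X(r_j,z)$ with $r_j\ge Ka$ and $z$ a power of two. Assume
this, take an $a$-regular metastable state with $\Delta\le Na^3$, and put
$y_j=\tn(r_j)/(Nr_j^2)$. Its mean field is at most $3$, so $y_1\ge c_1$ by
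Jensen's inequality. Suppose that $y_j\ge c_1$ and $r_j\ge Ka$. Then either
\[
n(K_1r_j)>\eta Nr_j^2\qquad\text{or}\qquad
n(\theta r_j)>\theta\,\tn(r_j)/200 .
\]
In the first case $y_{j+1}\ge\eta e^{-K_1/\theta}$. In the second,
$y_{j+1}\ge y_j/(200e\theta)\ge y_j$. In both cases $y_{j+1}\ge c_1$. The
lemma follows by induction and the monotonicity of $\tn$.
\end{proof}

We come to the main step. Exact stability can be destroyed by an arbitrarily
small change of the couplings. We avoid this by leaving untouched all the
couplings of the softest spins. Fix $r,z>0$ and $0<\kappa\le1$, put
$b=16\kappa r$, and let $X$ be a set of metastable matrices. We say that a
configuration $\tau$ is \emph{inherited} by the sample $J$ if there are a
sample $\hat J$ with $\hat J^\tau\in X$ and a set $B$ of sites with the
following properties. The fields of $\tau$ in $\hat J$ exceed $b$ on $B$, the
difference $J-\hat J$ vanishes outside $B\times B$, and
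\begin{equation}\label{close}
\max_i\sum_j|J_{ij}-\hat J_{ij}|\le b/2,\qquad
\sum_{i<j}|J_{ij}-\hat J_{ij}|\le8\kappa rz .
\end{equation}
The fields of $\tau$ in the two samples agree outside $B$ and differ by at
most $b/2$ on $B$. Hence an inherited state is metastable in $J$, and
\begin{equation}\label{inh}
h_i(\tau;J)\ge\tfrac12h_i(\tau;\hat J)\ \text{ for all }i,\qquad
\Delta(\tau;J)\le\Delta(\tau;\hat J)+16\kappa rz .
\end{equation}
Every $\sigma$ with $J^\sigma\in X$ is inherited, as one sees by taking
$\hat J=J$ and $B=\emptyset$.

\begin{lemma}\label{L5}
There is a constant $r_*>0$, and for each $\zeta>0$ there is $c_\zeta>0$, such
that the following holds for $N$ large in terms of $\zeta$. Let $r\le r_*$,
$z\ge\zeta Nr^2$ and $0\le u\le1/(256r)$. Suppose that every matrix in $X$
satisfies
\begin{equation}\label{hyp}
\|J\|\le3,\qquad z\le\tn(r)\le2z,\qquad n(b)\le c_\zeta\kappa z .
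\end{equation}
Then
\begin{equation}\label{switch}
\E\,\frac{\sum_{\sigma:\,J^\sigma\in X}e^{-uH(\sigma)}}
{\sum_{\tau\ \mathrm{inherited}}e^{-uH(\tau)}}\le2e^{-\kappa z/32},
\end{equation}
where $0/0$ is read as $0$.
\end{lemma}

\begin{proof}
Let $p\le1/16$ be small in terms of $\zeta$, and fix a set $B$ of
$N-\lfloor pN\rfloor$ sites. Let $X_B$ consist of the matrices in $X$ with
$h_i>b$ on $B$ and $\sum_{i\in B}e^{-h_i/r}\ge z/2$. On $X_B$ use Lemma
\ref{L1} with this set $B$ and
\begin{equation}
\psi(h)=-\kappa r\,e^{-h/r}.
\end{equation}
Then $\sum_B\log T'(h_i)\ge\kappa z/4$ and $\psi_iT(h_i)\le0$. Also
\[
\|\psi\|_1\le2\kappa rz,\qquad
\|\psi\|_2\sqrt{pN}\le\kappa r\sqrt{2zpN}\le\kappa z\sqrt{2p/\zeta}.
\]
For small $r_*$ and $p$, the map therefore expands the measure by at least
$e^{\kappa z/8}$. Undoing the gauge transformation, we obtain for each
$\sigma$ an injective map $\Theta_\sigma$ on $\{J:J^\sigma\in X_B\}$ with the
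same expansion.

Given a sample $J'$, let $Q(J')$ be the set of $\sigma$ such that
$J'=\Theta_\sigma(J_\sigma)$ for some $J_\sigma$. Take $\sigma$ and $\tau$ in
$Q(J')$. Both $J_\sigma$ and $J_\tau$ agree with $J'$ outside $B\times B$, and
by (\ref{size}) their difference obeys (\ref{close}). Thus $\tau$ is inherited
by $J_\sigma$, with $\hat J=J_\tau$. In other words, \emph{each preimage of
$J'$ inherits the whole of $Q(J')$}.

By (\ref{size}), the energy function $H'$ of $J'$ differs from that of
$J_\sigma$ by at most $4\kappa rz$. At the sample $J_\sigma$, the term
$\sigma$ of the ratio in (\ref{switch}) is therefore at most
\[
e^{8u\kappa rz}\,
\frac{e^{-uH'(\sigma)}}{\sum_{\tau\in Q(J')}e^{-uH'(\tau)}} .
\]
The sum of these bounds over $\sigma\in Q(J')$ is at most $e^{\kappa z/32}$.
Change variables from $J$ to $J'=\Theta_\sigma(J)$ in each term. We find that
the left side of (\ref{switch}), with $X_B$ in place of $X$ in the numerator,
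is at most $e^{\kappa z/32-\kappa z/8}$.

It remains to average over a uniformly chosen $B$. Fix a matrix in $X$, and
let $S=\{i:h_i\le b\}$. Taking $c_\zeta\le p/4$, we have
$|S|\le pz/4\le pN/4$, so $B$ misses $S$ with probability at least
$(p/2)^{|S|}$. Given this, each other site lies outside $B$ with probability
at most $p$. The sites outside $S$ contribute at least $3z/4$ to $\tn(r)$. By
Markov's inequality, those among them that are outside $B$ contribute at most
$z/4$ with conditional probability at least $\frac12$. The matrix thus belongs
to $X_B$ with probability at least $\frac12(p/2)^{c_\zeta\kappa z}$. This is
at least $\frac12e^{-\kappa z/16}$ when $c_\zeta$ is small, and (\ref{switch})
follows.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{T1}]
Put $a=(E/N)^{1/3}$, $\zeta=c_0/2$ and $r=a\min(r_*,(48U)^{-1/3})$. Fix a
constant $\kappa\le1/16$ with $256U\kappa\le c_\zeta\zeta$. Then $b$ is a
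constant multiple of $a$. Apply Lemma \ref{L4} at scale $b/K$. Outside an
event of probability $e^{-cx}$, we have $\|J\|\le3$ and the ground state
satisfies
\[
2\zeta Nr^2\le\tn(r)\le3UNr^2,\qquad
n(b)\le256U\kappa^2Nr^2\le c_\zeta\kappa\,\zeta Nr^2 .
\]
The last inequality is where the pseudogap enters: the number of spins to be
protected is of order $\kappa^2$, while the expansion is of order $\kappa$.

The ground state thus satisfies (\ref{hyp}) for some power of two $z$ between
$\zeta Nr^2$ and $3UNr^2$. For each such $z$, let $X$ be the set of matrices
in $\mathcal G$ that satisfy (\ref{hyp}), and apply Lemma \ref{L5} with $u=0$.
The probability that the ground state lies in $X$ while fewer than
$e^{\kappa z/64}$ states are inherited is at most $2e^{-\kappa z/64}$. Since
$\kappa z\ge cx$, there are at least $e^{cx}$ inherited states outside an
event of probability $e^{-cx}$. By (\ref{inh}) they all have
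$\Delta\le48UNr^3\le E$.

These states are $k$-stable if $\max|J_{ij}|\le b/(4k)$, a condition that
fails with probability at most $N^2e^{-cx/k^2}$. Indeed, let $\tau$ be one of
them, let $|D|\le k$, and work in the gauge of $\tau$. Then
\[
\cut(D)\ge\cut(D\setminus B)+|D\cap B|\big(\tfrac12b-2k\max|J_{ij}|\big).
\]
Every coupling in $\cut(D\setminus B)$ has an endpoint outside $B$. This cut
therefore has the same value in $J$ and in $\hat J$. It is non-negative
because $\tau$ is a ground state of $\hat J$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
For part (b), repeat the preceding argument, adding to the definition of $X$
the condition that $n(t)\le UNt^2$ for all $t\ge a_N$. By Lemma \ref{L2} with
$\beta=\infty$, the ground state satisfies this with probability at least
$1-1/(2N)$. By (\ref{inh}), every inherited state then has $n(t)\le4UNt^2$ for
$t\ge a_N$.

For part (a), let $u_0$ be a large constant, and put $a=1/\max(u,u_0)$ and
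$r=a\min(r_*,1/256)$. We claim that, for some constant $\zeta>0$, a state
drawn from $P_u$ satisfies
\begin{equation}\label{soft}
\|J\|\le3\quad\text{and}\quad\tn(r)\ge2\zeta Nr^2
\end{equation}
outside an event of probability $e^{-cNa^2}$, taken over the sample and the
state. If $u\le u_0$, then $r$ is a constant, and Jensen's inequality gives
$\tn(r)\ge Ne^{-3/r}$.

If $u>u_0$, apply (\ref{upper}) at scale $2a$. Since the ground state is
metastable, the states with $\Delta>C'Na^3$ have $P_u$-probability at most
$e^{(C-C'/2)Na^2}$, which is at most $e^{-Na^2}$ for a large constant $C'$.
For the other states, Lemma \ref{L4} gives a scale $R$, a constant multiple of
$a$, with $\tn(R)\ge c_0NR^2$ and $n(t)\le UNt^2$ for $t\ge R$. Here $R\le1$
because $u_0$ is large. By (\ref{smooth}), for $\ell\ge1$,
\[
c_0NR^2\le n(\ell R)+UNR^2\int_\ell^\infty t^2e^{-t}\,dt .
\]
For a large constant $\ell$ this yields $n(\ell R)\ge c_0NR^2/2$. Then
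$\tn(r)\ge e^{-\ell R/r}n(\ell R)$ proves (\ref{soft}).

Now put $\kappa=b/(16r)$, which is at most $1$ in the stated range of $b$. For
each power of two $z\ge\zeta Nr^2$, let $X$ be the set of all metastable
matrices satisfying (\ref{hyp}). Inherited states are metastable, so the
denominator in (\ref{switch}) is at most the normalization of $P_u$. Hence
\[
\E\,P_u\{\sigma:J^\sigma\in X\}\le2e^{-\kappa z/32}.
\]
A state that satisfies (\ref{soft}) and lies in none of these sets has
$n(b)>c_\zeta\kappa\zeta Nr^2\ge cNb/(1+u)$. Since also
$\kappa z\ge cNb/(1+u)$, summing over $z$ completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{TE} F. Tanaka and S. F. Edwards, J. Phys. F {\bf 10} (1980) 2769.

\bibitem{BM} A. J. Bray and M. A. Moore, J. Phys. C {\bf 13} (1980) L469.

\bibitem{BMY} A. J. Bray, M. A. Moore and A. P. Young, J. Phys. C {\bf 17}
(1984) L155.

\bibitem{PP} G. Parisi and M. Potters, \emph{On the number of metastable
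states in spin glasses}, cond-mat/9506049.

\bibitem{MO} R. Monasson, Phys. Rev. Lett. {\bf 75} (1995) 2847.

\bibitem{CL1} T. de Chirico and L. Leuzzi, \emph{Quenched complexity of
marginal states in the Sherrington-Kirkpatrick spin glass}, arXiv:2609.04006.

\bibitem{CL2} T. de Chirico and L. Leuzzi, \emph{Marginal all the way down to
equilibrium: full replica symmetry breaking among excited metastable states in
the landscape of the Sherrington-Kirkpatrick spin glass}, arXiv:2612.23434.

\bibitem{ADLO} L. Addario-Berry, L. Devroye, G. Lugosi and R. I. Oliveira,
J. Math. Phys. {\bf 60} (2019) 043301.

\bibitem{MW} B. McKenna and Q. Wu, \emph{A simple approach to the complexity
of mean field Ising spin glasses}, arXiv:2611.08374.

\bibitem{BO} J. Boursier, \emph{The Legendre structure of the TAP complexity
for the Ising spin glass}, arXiv:2604.20660.

\bibitem{DGZ} Y. Dandi, D. Gamarnik and L. Zdeborov\'a, \emph{Maximally-stable
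local optima in random graphs and spin glasses: phase transitions and
universality}, arXiv:2305.03591.

\bibitem{MSS} D. Minzer, A. Sah and M. Sawhney, Ann. Probab. {\bf 52} (2024)
2281.

\bibitem{CHL} W.-K. Chen, M. Handschy and G. Lerman, Probab. Theory Relat.
Fields {\bf 171} (2018) 53.

\bibitem{TAP} D. J. Thouless, P. W. Anderson and R. G. Palmer, Phil. Mag.
{\bf 35} (1977) 593.

\bibitem{PALMER} R. G. Palmer and C. M. Pond, J. Phys. F {\bf 9} (1979) 1451.

\bibitem{MCW} B. D. McKay and N. C. Wormald, J. Algorithms {\bf 11} (1990) 52.

\bibitem{MUWY} M. M\"uller and M. Wyart, Annu. Rev. Condens. Matter Phys.
{\bf 6} (2015) 177.

\bibitem{DS} K. R. Davidson and S. J. Szarek, in \emph{Handbook of the
Geometry of Banach Spaces}, Vol.~I (North-Holland, 2001), p.~317.

\bibitem{FI} H. Finner, Ann. Probab. {\bf 20} (1992) 1893.

\end{thebibliography}

\end{document}
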